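# On #QBF and the Counting Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

The #QBF problem asks how many winning strategies a quantified Boolean formula has. With one existential block it is #SAT, and with an unrestricted prefix it captures polynomial space. We determine its complexity in between. For every fixed $k$, computing the count of a $k$-block QBF modulo a given integer is complete, under Turing reductions, for polynomial time with an oracle for $\mathsf C_k\mathsf P$, the $k$-th level of the counting hierarchy. For odd $k\ge3$, reading a binary digit of the count and comparing the count with an arithmetic circuit are $\mathsf C_k\mathsf P$-hard and lie in $\mathsf{BPP}^{\mathsf C_k\mathsf P}$. Approximating the count to exponentially small relative error is complete for level $\lceil k/2\rceil$. Writing it in decimal needs only a #SAT oracle and time polynomial in the input and output lengths.

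These results limit what #QBF proof systems can do with succinctly written counts. Unless the counting hierarchy collapses, no proof system that writes counts as arithmetic circuits is polynomially bounded on $k$-block formulas, $k\geq 2$, even if modular counting with $k-1$ blocks is free. For odd $k\ge3$ this holds already for formulas whose count is a power of two. In contrast, a modular counter for $k$ blocks can certify its own answers through an interactive proof.

## 1 Introduction

Deciding a QBF with $k$ quantifier blocks is complete for the $k$-th level of the polynomial hierarchy [20]. For counting winning strategies, the two ends of the scale are classical: one block gives $\#\mathsf P$ [25], and unboundedly many give polynomial space [15]. This paper is about the prefixes in between. They include $\forall\exists$, the prefix of Skolem function counting [17, 19].

The question matters for certification. Chede, Chew, Krishan and Shukla [9] introduced proof systems for #QBF, chiefly the line-based system Q-MICE. It writes counts in decimal, although a count can be doubly exponential. They suggest writing counts as arithmetic circuits instead, and they ask for genuine lower bounds. For QBF, genuine hardness is usually identified by giving the proof checker an oracle for a lower level of the polynomial hierarchy [5, 10]. To do this for #QBF, one must know which hierarchy the quantifier blocks generate, and how that depends on the way counts are written.

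Our main contribution is that each block adds exactly one level of the counting hierarchy to the cost of modular counting. The table lists our results for a QBF $\Phi$ with a fixed number $k$ of blocks and $\#\Phi$ winning strategies. Completeness is under polynomial-time Turing reductions.

| Task | Complexity | Theorem |
|---|---|---|
| $\#\Phi \bmod m$, with $m$ in binary | complete for $\mathsf{FP}^{\mathsf C_k\mathsf P}$ | 9 |
| a binary digit of $\#\Phi$, or comparison with an arithmetic circuit (odd $k\ge3$) | $\mathsf C_k\mathsf P$-hard and in $\mathsf{BPP}^{\mathsf C_k\mathsf P}$ | 17 |
| $\#\Phi$ up to relative error $2^{-r}$, with $r$ in unary | complete for $\mathsf{FP}^{\mathsf C_{\lceil k/2\rceil}\mathsf P}$ | 21 |
| $\#\Phi$ in decimal | polynomial in input and output length, with a #SAT oracle | 18 |

In particular, counting Skolem functions modulo a given integer is $\mathsf{PP}^{\mathsf{PP}}$-hard. It does not reduce to #SAT unless the counting hierarchy collapses.

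Section 5 applies these results to proof systems. With decimal counts and fixed $k$, certification reduces to certifying #SAT (Corollary 25). With succinct counts, free modular counting for $k-1$ blocks does not give short proofs for $k$ blocks in any proof system, unless the counting hierarchy collapses (Theorem 24). Finally, a modular counter for $k$ blocks can act as the prover in an interactive proof of its own answer (Theorem 26). The last two results depend on losing no level in our reductions.

**Related work:** Solvers for #QBF appear in [8, 17]. Shaw, Juba and Meel [19] note that Skolem function counting is $\#\mathsf P$-hard. They approximate the *logarithm* of the count within a factor $1\pm\varepsilon$ using a SAT oracle, which is a weaker guarantee than the one in our table.

The closest earlier results come from circuit complexity. Haak and Vollmer [13] show that counting winning strategies of fixed first-order sentences gives $\#\mathsf{AC}^0$. Constant-depth arithmetic circuits and threshold circuits simulate each other, over finite fields [6, 18] and over the integers [1, 3, 14], if the depth may change by a constant factor. Scaled-up versions place exponentially large sums and products in the counting hierarchy [2, 4, 7]. The coarse correspondence between bounded alternation and the hierarchy as a whole is therefore implicit in earlier work. To our knowledge, the exact levels and their dependence on the form of the output are new.

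## 2 Preliminaries

A **$k$-block QBF** is a closed prenex formula with a CNF matrix and at most $k$ alternating blocks, the innermost of which is existential. Thus the prefixes for $k=1,2,3$ are $\exists$, $\forall\exists$ and $\exists\forall\exists$. Throughout, $k$ is fixed and polynomials may depend on it.

A strategy gives each existential variable a Boolean function of the universal variables to its left. It is winning if the matrix then holds for all values of the universal variables. The number $\#\Phi$ of winning strategies is obtained from the $0/1$ values of the matrix by summing at each $\exists$ and multiplying at each $\forall$ [9, Section 2].

**Example 1.** Let $u$ and $y$ be $n$-bit numbers. The formula $\forall u\,\exists y\,.\,(y\le u)$ has $\prod_{u<2^n}(u+1)=(2^n)!$ winning strategies. A Tseitin encoding of the matrix preserves this count, because the new innermost variables are determined by the others.

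An **arithmetic circuit** computes an integer from $1$ using $+,-,\times$. Integers in inputs are written in binary unless stated otherwise. We write $[E]$ for the $0/1$ value of a condition $E$.

A **long sum** of a function $g$ is a function $x\mapsto\sum_{0\le y<b(x)}g(x,y)$ with $b\in\mathsf{FP}$. It may have exponentially many terms. A **long product** is defined in the same way. We often omit the argument $x$.

The **counting hierarchy** $\mathsf{CH}$ [26] is the union of the classes $\mathsf C_0\mathsf P=\mathsf P$ and $\mathsf C_k\mathsf P=\mathsf{PP}^{\mathsf C_{k-1}\mathsf P}$. We write
$$\mathsf F_k=\mathsf{FP}^{\mathsf C_k\mathsf P},\qquad \#_k=\#\mathsf P^{\mathsf C_{k-1}\mathsf P},\qquad \mathsf{Gap}_k=\{f-g: f,g\in\#_k\}.$$
The languages in $\mathsf C_k\mathsf P$ are the sets $\{x:e(x)\ge0\}$ with $e\in\mathsf{Gap}_k$. Those in $\mathsf C_=\mathsf P^{\mathsf C_{k-1}\mathsf P}$ are the sets $\{x:e(x)=0\}$. We use the following standard facts.

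- **(F-1)** $\mathsf F_k=\mathsf{FP}^{\#_k}$. The class $\#_k$ contains the nonnegative functions of $\mathsf F_{k-1}$. Both $\#_k$ and $\mathsf{Gap}_k$ are closed under long sums and under products of polynomially many factors [11].
- **(F-2)** If $e\in\mathsf{Gap}_k$, then $e+2^{q(|x|)}\in\#_k$ for some polynomial $q$.
- **(F-3)** For every oracle $A$, the classes $\mathsf{FP}^{\mathsf{PH}^A}$ and $\#\mathsf P^{\mathsf{PH}^A}$ are contained in $\mathsf{FP}^{\#\mathsf P^A}$ [22, 23].
- **(F-4)** For every oracle $A$ and $n\in\#\mathsf P^A$, there is $a\in\mathsf{FP}^{\mathsf{PH}^A}$ with $a/2\le n\le a$ [21].
- **(F-5)** A nonzero integer with at most $2^s$ bits has at most $2^s$ prime factors. With probability at least $1-2^{-s}$, it is therefore nonzero modulo a random prime of a suitable length $O(s)$.

The following normal form uses the oracle-guessing argument of Torán [24].

**Lemma 2.** *Let $k\ge1$ and $f\in\#_{k+1}$. There are a polynomial $q$, a function $g\in\#_k$ and a nonnegative $t\in\mathsf{FP}$ such that, with $b=2^{q(|x|)}$ and $h=g-t$,*
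$$f(x)=|\{y<b: h(x,y)=0\}|.$$

*Proof.* The function $f$ counts the accepting paths of a clocked machine with an oracle $g_0\in\#_k$. We may assume that each path makes exactly $r$ queries and that every possible answer is below $2^\ell$, where $r$ and $\ell$ are polynomial in $|x|$. Let $y$ encode a path together with guessed answers $a_1,\dots,a_r<2^\ell$. These determine the queries $z_1,\dots,z_r$.

If this simulation accepts, put $g=\sum_i2^{\ell i}g_0(z_i)$ and $t=\sum_i2^{\ell i}a_i$. Otherwise put $g=0$ and $t=1$. Then $g=t$ exactly when the path accepts and all guesses are correct. Each path has exactly one correct sequence of guesses. ∎

It is convenient to describe strategy counts without writing out formulas.

**Definition 3.** Let $\mathsf S_0$ consist of the $\mathbb N$-valued functions in $\mathsf{FP}$. For odd $k$, let $\mathsf S_k$ consist of the long sums of functions in $\mathsf S_{k-1}$. For even $k\ge2$, let it consist of their long products. In particular, $\mathsf S_1=\#\mathsf P$.

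**Lemma 4.** *Let $k\ge1$.*

1. *$\mathsf S_k$ contains $\mathsf S_{k-1}$. It is closed under polynomial-time substitution, polynomial-time case distinction and products of two functions. It is closed under long sums if $k$ is odd, and under long products if $k$ is even.*
2. *A function $f$ is in $\mathsf S_k$ if and only if there is a polynomial-time map from $x$ to a $k$-block QBF $\Phi_x$ with $\#\Phi_x=f(x)$.*

*Proof.* We prove (1) by induction. Containment uses a range of size one, and substitution is immediate. For a case distinction, choose both the range and the operand by cases. A range can now be enlarged by giving the new indices the neutral value $0$ or $1$. Hence two nested operations of the same kind merge into one operation over pairs. Finally, the product of two sums is a sum over pairs, and the product of two long products is obtained by concatenating their ranges.

In (2), the "if" direction is the evaluation rule for $\#\Phi$. For the converse, work from the outside inwards and enlarge each range to a power of two that depends only on $|x|$. Each index becomes a block of variables. The innermost $\#\mathsf P$ function counts the satisfying assignments of a Boolean circuit, which we encode as in Example 1. ∎

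## 3 Exact Counting

By Lemma 2, a level of the counting hierarchy tests exponentially many numbers for zero and counts the successes. A quantifier block only adds or only multiplies. We show that a single block can nevertheless do the work of a level.

### 3.1 Counting Modulo an Integer

Let $\mathrm{Res}_k$ be the problem of computing $\#\Phi\bmod m$ from a $k$-block QBF $\Phi$ and an integer $m\ge2$. We say that an integer-valued function $g$ **has residues in** $\mathsf F_j$ if $(x,m)\mapsto g(x)\bmod m$ is in $\mathsf F_j$. The upper bound uses discrete logarithms, as in [14].

**Lemma 5.** *Let $j\ge0$. If $g$ has residues in $\mathsf F_j$, then its long sums and long products have residues in $\mathsf F_{j+1}$.*

*Proof.* For a sum, add the residues with one $\#_{j+1}$ query.

For a product, factor $m$ with an $\mathsf{NP}$ oracle. By Chinese remaindering we may assume that $m=p^a$. The units modulo $m$ are generated by $-1$ and one further element, and we let $\gamma$ be the least such element. Write each factor as $p^{v}(-1)^{\sigma}\gamma^{e}$ modulo $m$. With $A=\mathsf C_j\mathsf P$, suitable exponents $v,\sigma,e$ are computable in $\mathsf{FP}^{\mathsf{PH}^A}$. Their three long sums are in $\mathsf F_{j+1}$ by (F-3), and they determine the product modulo $m$. ∎

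For hardness, we alternate between two encodings of a number $f$. After an existential block we hold $f$ itself, and after a universal block we hold $4^{-f}$. The following identity lets a product perform a zero test.

**Claim 6.** *Let $p$ be an odd prime, $c$ a quadratic non-residue modulo $p$, and $h\in\mathbb F_p$. Then*
$$\prod_{s\in\mathbb F_p}(1-cs^2h^2)=4^{[h\ne0]}.$$

*Proof.* The case $h=0$ is clear. Otherwise $sh$ runs through $\mathbb F_p$, so we may take $h=1$. Choose $z\in\mathbb F_{p^2}$ with $z^2=1/c$. Then $z^p=-z$ and $1-cs^2=c(z-s)(z+s)$. The product equals $c^p(z^p-z)^2=4cz^2=4$. ∎

For instance, with $p=5$, $c=2$ and $h=1$, the factors are $1,4,3,3,4$. Their product is $144\equiv4$.

**Definition 7.** A pair $(p,c)$ is **$\ell$-good** if $p$ is an odd prime, $0<c<p$ is a quadratic non-residue, and the order of $4$ modulo $p$ exceeds $2^\ell$.

**Lemma 8.** *For every $f\in\#_k$ there are $F\in\mathsf S_k$ and a polynomial $\ell$ such that, for all $\ell(|x|)$-good pairs $(p,c)$,*
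$$F(x,p,c)\equiv\begin{cases}f(x)&\text{if $k$ is odd,}\\ 4^{-f(x)}&\text{if $k$ is even}\end{cases}\pmod p .$$

*Proof.* For $k=1$, take $F=f$. For $k\ge2$, take $b,g,t$ from Lemma 2, and let $G\in\mathsf S_{k-1}$ be the function obtained for $g$ by induction. Choose $\ell$ large enough for the induction hypothesis to apply to every $(x,y)$, and so that $|g-t|\le2^\ell$.

Suppose that $k$ is even. Then $H_y=G(x,y,p,c)+(p-1)t(x,y)$ is in $\mathsf S_{k-1}$. Since $p>2^\ell$, it vanishes modulo $p$ exactly when $g=t$. Put
$$F=(4^{-b}\bmod p)\cdot\prod_{y<b}\ \prod_{s<p}\bigl(1+(p-c)s^2H_y^2\bigr).$$
This function is in $\mathsf S_k$ by Lemma 4. By Claim 6 it is congruent to $4^{-b}4^{b-f}=4^{-f}$.

Suppose that $k$ is odd. Then $U_y=(4^{t(x,y)}\bmod p)\,G(x,y,p,c)$ is congruent to $4^{t-g}$. By the order condition, this is $1$ exactly when $g=t$. Hence $\sum_{j<p-1}U_y^j\equiv-[g=t]$. Since $k-1$ is even, the long product $U_y^j$ is in $\mathsf S_{k-1}$. Therefore
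$$F=\sum_{y<b}\ \sum_{j<p-1}(p-1)\,U_y^j$$
is in $\mathsf S_k$ and is congruent to $f$. ∎

**Theorem 9.** *For every fixed $k\ge1$, the problem $\mathrm{Res}_k$ is complete for $\mathsf{FP}^{\mathsf C_k\mathsf P}$ under polynomial-time Turing reductions.*

*Proof.* Membership follows from $k$ applications of Lemma 5.

For hardness, it suffices by (F-1) to compute each $f\in\#_k$. A $\mathrm{Res}_k$ oracle solves #SAT, so by (F-3) it computes every function in $\mathsf{FP}^{\mathsf{PH}}$. Enlarge $\ell$ in Lemma 8 so that $f<2^\ell$.

An odd prime modulo which $4$ has order at most $2^\ell$ divides $\prod_{1\le i\le2^\ell}(4^i-1)$. There are at most $2\cdot4^\ell$ such primes. Hence an $\ell$-good pair with $O(\ell)$ bits exists, and we can find one in $\mathsf{FP}^{\mathsf{PH}}$.

By Lemmas 4 and 8, one more query returns $f(x)$ or $4^{-f(x)}$ modulo $p$. In the second case we recover $f(x)$ with an $\mathsf{NP}$ oracle. ∎

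### 3.2 Counting over the Integers

The formulas of Lemma 8 have counts that we control only modulo $p$. For odd $k$, we now construct formulas whose counts we control exactly. We first allow signs and explicit denominators, and then remove them.

**Definition 10.** A **scale** is a long product of a positive function in $\mathsf S_0$. Let $\mathsf R_1=\mathsf{Gap}_1$. For odd $k\ge3$, let $\mathsf R_k$ consist of the rational-valued functions $(A-B)/K$, where $A,B\in\mathsf S_k$ and $K$ is a scale.

Scales lie in $\mathsf S_2$ and are closed under long products. The factorial of Example 1 is a scale, and binomial coefficients are ratios of scales. This lets us use the finite-difference formulas for a polynomial $P$ of degree at most $d$:
$$P(0)=\sum_{i=1}^{d+1}(-1)^{i-1}\binom{d+1}{i}P(i),\tag{1}$$
$$\text{coefficient of }X^d\text{ in }P=\frac1{d!}\sum_{i=0}^{d}(-1)^{d-i}\binom di P(a+i)\quad\text{for any }a.\tag{2}$$

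**Lemma 11.** *For odd $k\ge3$, the class $\mathsf R_k$ contains all integer functions in $\mathsf{FP}$ and all ratios of scales. It is closed under differences, products of two functions and long sums. For odd $k\ge1$, long products of functions in $\mathsf R_k$ lie in $\mathsf R_{k+2}$.*

*Proof.* For a long sum of $(A_y-B_y)/K_y$, use the denominator $\prod_yK_y$. The $y$-th numerator is then multiplied by the scale $\prod_{y'\ne y}K_{y'}$, which lies in $\mathsf S_2\subseteq\mathsf S_k$. The other assertions about $\mathsf R_k$ follow directly from Lemma 4.

For a long product, the denominators multiply to a scale (take $K_y=1$ if $k=1$). The numerator is $P(0)$, where
$$P(X)=\prod_{y<b}\bigl(A_y+(X-1)B_y\bigr).$$
For integers $i\ge1$, the value $P(i)$ is an $\mathsf S_{k+1}$ function of $(x,i)$. Formula (1) with $d=b$ gives $P(0)\in\mathsf R_{k+2}$. ∎

The next lemma is the integer counterpart of Claim 6. It applies an arbitrary polynomial-time table $w$ to every factor of a long product, at no cost in blocks. The intuition is to multiply the differences $h-s$ over all candidate values $s$, and to perturb them so that the one vanishing factor contributes $w(h)$. The other factors leave unwanted factorials. We remove these by varying the range of $s$ and extracting a leading coefficient.

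**Lemma 12.** *Let $k$ be odd. Let $h\in\mathsf R_k$ be integer-valued with $|h(x,y)|\le H(x)$ for $y<b(x)$, where $H,b\in\mathsf{FP}$. Let $w\in\mathsf{FP}$ be integer-valued. Then*
$$W(x)=\prod_{y<b}w\bigl(x,h(x,y)\bigr)$$
*is in $\mathsf R_{k+2}$.*

*Proof.* Write $h_y=h(x,y)$ and $w(s)=w(x,s)$. For an integer $n\ge H$, define
$$P_n(X)=\prod_{y<b}\ \prod_{s=-n}^{n}\bigl(h_y-s+(-1)^{n-s}w(s)X\bigr).$$
By Lemma 11, $P_n(i)$ is an $\mathsf R_{k+2}$ function of $(x,n,i)$.

For each $y$, the factor with $s=h_y$ is a multiple of $X$. So $Q_n=P_n/X^b$ is a polynomial of degree at most $2nb$. Since $\prod_{s\ne h_y}(h_y-s)=(-1)^{n-h_y}(n+h_y)!\,(n-h_y)!$, the signs cancel and
$$Q_n(0)=W\cdot\prod_{y<b}(n+h_y)!\,(n-h_y)!\,.$$
For $i\geq1$ we have $Q_n(i)=P_n(i)/i^b$, and $i^b$ is a scale. By (1), $Q_n(0)$ is in $\mathsf R_{k+2}$. Hence so is
$$T(n)=\frac{Q_n(0)}{((n-H)!)^{2b}}=W\cdot\prod_{y<b}\Bigl(\prod_{j=1}^{H+h_y}(n-H+j)\prod_{j=1}^{H-h_y}(n-H+j)\Bigr).$$
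The right-hand side is $W$ times a monic polynomial in $n$. The degree of that polynomial is $2Hb$, whatever the values $h_y$ are. Formula (2) with $a=H$ and $d=2Hb$ gives $W\in\mathsf R_{k+2}$. ∎

For instance, let $b=H=1$. Then $T(n)=w(0)\,n^2$ if $h_0=0$, and $T(n)=w(\pm1)\,n(n+1)$ if $h_0=\pm1$. In each case the coefficient of $n^2$ is the required table entry.

**Lemma 13.** *For every odd $k$, we have $\mathsf{Gap}_k\subseteq\mathsf R_k$.*

*Proof.* The case $k=1$ holds by definition. Assume the statement for $k$.

We first show that for $e\in\mathsf{Gap}_{k+1}$, the function $(x,\lambda)\mapsto\lambda^{e(x)}$ on integers $\lambda\ge1$ is in $\mathsf R_{k+2}$. By (F-2) and Lemma 2, some $e+2^q$ counts the zeros of a function $h\in\mathsf{Gap}_k\subseteq\mathsf R_k$. Apply Lemma 12 with $w(0)=\lambda$ and $w(s)=1$ for $s\ne0$. This gives $\lambda^{e+2^q}$, which we divide by the scale $\lambda^{2^q}$.

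Now let $f\in\#_{k+2}$. By Lemma 2, $f=\sum_{y<b}[h'_y=0]$ for some $h'\in\mathsf{Gap}_{k+1}$. The function $e_y=(h'_y)^2$ is also in $\mathsf{Gap}_{k+1}$, and it is bounded by some $d\in\mathsf{FP}$. The polynomial $X^{e_y}$ takes the value $[h'_y=0]$ at $0$. By (1),
$$f=\sum_{y<b}\ \sum_{\lambda=1}^{d+1}(-1)^{\lambda-1}\binom{d+1}{\lambda}\lambda^{e_y},$$
which is in $\mathsf R_{k+2}$. Taking differences completes the induction. ∎

To remove the final subtraction, we count losing strategies.

**Lemma 14.** *Let $k$ be odd and $B\in\mathsf S_k$. There is $N\in\mathsf{FP}$ with $2^N-B\in\mathsf S_k$.*

*Proof.* Represent $B$ by a QBF and number its blocks from the inside. Fix values for all blocks outside the first $i$. Let $V_i$ be the number of winning strategies of the remaining formula, and let $T_i$ be the number of all its strategies. Both are in $\mathsf S_i$. The number $T_i$ does not depend on the fixed values, and it is a power of two whose exponent is computable in polynomial time.

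We show that $T_i-V_i\in\mathsf S_i$ for odd $i$. For $i=1$, this difference counts falsifying assignments. For the step, let $z$ range over block $i+2$ and $y<b$ over block $i+1$. Telescoping gives
$$T_{i+2}-V_{i+2}=\sum_z\Bigl(T_i^{\,b}-\prod_{y<b}V_i(z,y)\Bigr)=\sum_z\sum_{y<b}\Bigl(\prod_{y'<y}V_i(z,y')\Bigr)\bigl(T_i-V_i(z,y)\bigr)\,T_i^{\,b-1-y}.$$
Each summand is a long product of an $\mathsf S_i$ function defined by cases. So the whole expression is in $\mathsf S_{i+2}$. Take $2^N=T_k$. ∎

**Theorem 15.** *Let $k$ be odd and $e\in\mathsf{Gap}_k$. From $x$ one can compute in polynomial time a $k$-block QBF $\Phi$ and an integer $N$ such that*
$$\#\Phi=2^N+K\,e(x)$$
*for some integer $K>0$ with $|K\,e(x)|<2^N$. Consequently, under many-one reductions, deciding $\#\Phi=2^N$ is hard for $\mathsf C_=\mathsf P^{\mathsf C_{k-1}\mathsf P}$, and deciding $\#\Phi\ge2^N$ is hard for $\mathsf C_k\mathsf P$.*

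*Proof.* By Lemma 13, $Ke=A-B$ with $A,B\in\mathsf S_k$. After adding $A+1$ to both $A$ and $B$, we may assume $|A-B|<B$. Take $N$ from Lemma 14, so that $B\le2^N$. The function $A+(2^N-B)$ is in $\mathsf S_k$, and Lemma 4 turns it into a QBF. ∎

### 3.3 Binary Digits and Comparison

We now show that level $k$ also suffices for binary digits when $k\ge3$ is odd. We use the Chinese remainder method for division from [14], also applied in [2]. It normally costs additional levels. We save them by merging its sum over primes with the outermost existential block, and by resolving carries with random primes.

**Lemma 16.** *Let $k\ge3$. Let $Z=\sum_{y<b}T_y$ be a long sum of an integer-valued function with residues in $\mathsf F_{k-1}$, and suppose $|Z|<2^L$ with $L\in\mathsf{FP}$. There are integers $a_j=a_j(x)$ with $|Z/2^j-a_j|<1$ such that $(x,j,q)\mapsto a_j\bmod q$, for $j\geq0$ and prime $q$, is in $\mathsf F_k$.*

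*Proof.* Let $q$ be $1$ or a prime. We first approximate the real number $Z/2^j$ modulo $q$ to within $1/16$.

Put $D=L+j+10$. Split the first $jD$ primes above $2q$ into $j$ consecutive groups of $D$ primes, with products $M_1,\dots,M_j$. All these primes have polynomially many bits. Let
$$M=qM_1\cdots M_j,\qquad A=\prod_{l=1}^{j}\frac{M_l+1}{2}.$$
Then $qZA/M=(Z/2^j)\prod_l(1+1/M_l)$. Since $M_l\ge2^D$, this differs from $Z/2^j$ by less than $1/32$. As $M$ is squarefree, partial fractions give
$$\frac{ZA}{M}\equiv\sum_{y<b}\ \sum_{\text{primes }p\mid M}\frac{\bigl(T_y\,A\,(M/p)^{-1}\bigr)\bmod p}{p}\pmod 1 .$$

The endpoints of the groups can be found in $\mathsf F_1$ by counting primes. By Lemma 5, $M/p$ and $M_l$ have residues in $\mathsf F_1$. So does $(M_l+1)/2$, by doubling the modulus. Hence $A$ has residues in $\mathsf F_2$.

Since $k\ge3$, each numerator in the double sum is computable in $\mathsf F_{k-1}$. Round the fractions to polynomially many binary places, add them with one $\#_k$ query, and multiply by $q$. This gives the approximation, in $\mathsf F_k$.

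Let $\varphi_j\in[-\frac12,\frac12]$ be the result for $q=1$. Let $a_j$ be the integer with $|Z/2^j-\varphi_j-a_j|\le1/16$. For prime $q$, subtract $\varphi_j$ from the result for $q$. The difference is within $1/8$ of $a_j$ modulo $q$, so rounding gives $a_j\bmod q$. ∎

**Theorem 17.** *Fix an odd $k\ge3$. For $k$-block QBFs $\Phi$, both of the following problems are $\mathsf C_k\mathsf P$-hard under many-one reductions and lie in $\mathsf{BPP}^{\mathsf C_k\mathsf P}$:*

1. *given $i$, compute the $i$-th binary digit of $\#\Phi$;*
2. *given an arithmetic circuit with value $v$, decide whether $\#\Phi\ge v$.*

*Proof.* Hardness follows from Theorem 15 with $i=N$ and $v=2^N$.

For the upper bound, put $Z=\#\Phi-v$, taking $v=0$ in the first problem. The outermost block is existential, so Lemma 16 applies, with $-v$ as one extra summand. It suffices to compute $\lfloor Z/2^i\rfloor\bmod2$, since the choice $i=L$ gives the sign of $Z$.

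Let $Y=Z-2^ia_i$. Then $\lfloor Z/2^i\rfloor=a_i-[Y<0]$, so we need only the sign of $Y$. For $0\le j\le i$, put $d_j=a_j-2^{i-j}a_i$. We have
$$|Y/2^j-d_j|<1,\qquad d_0=Y,\qquad d_i=0.$$
By Lemma 16 and (F-5), we can test whether $d_j=0$ with exponentially small error.

If $d_0=0$, we are done. Otherwise binary search finds a $j$ with $d_j\ne0$ and $d_{j+1}=0$. Then $|Y/2^j|<2$, so $d_j\in\{\pm1,\pm2\}$, and $d_j$ has the sign of $Y$. We read this sign from $d_j\bmod5$. ∎

## 4 Decimal and Approximate Counting

The reductions above use counts with exponentially many digits. We now show that fewer levels suffice when the count is short, or when it is only approximated.

### 4.1 Decimal Counts

The intuition is that a small nonzero product has few factors different from $1$, and a $\mathsf{PH}$ oracle can locate them.

**Theorem 18.** *For every fixed $k$, the function $(\Phi,1^\ell)\mapsto\min(\#\Phi,2^\ell)$ on $k$-block QBFs is in $\mathsf{FP}^{\#\mathsf P}$. Hence, with a #SAT oracle, $\#\Phi$ can be written in decimal in time polynomial in $|\Phi|$ and the number of digits.*

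*Proof.* Assume $\ell\ge1$. For each $f\in\mathsf S_k$ we construct a function $\tilde f\in\#\mathsf P^{\mathsf{PH}}$ of $(x,1^\ell)$ with
$$\min(f,2^\ell)\le\tilde f\le f.$$
The first assertion then follows from (F-3), and the second by repeatedly doubling $\ell$.

For $k=1$, take $\tilde f=f$. For a sum $f=\sum_yg_y$, take $\tilde f=\sum_y\tilde g_y$.

Now let $f=\prod_yg_y$. The conditions $\tilde g_y\ge1$ and $\tilde g_y\ge2$ are in $\mathsf{PH}$, and they are equivalent to $g_y\ge1$ and $g_y\ge2$ respectively. If some factor is zero, put $\tilde f=0$. Otherwise use the oracle to list the first $\ell$ indices with $g_y\ge2$, or all of them if there are fewer. Let $\tilde f$ be the product of the listed $\tilde g_y$.

This function is in $\#\mathsf P^{\mathsf{PH}}$ and is at most $f$. If $\ell$ indices were listed, or some listed $g_y$ is at least $2^\ell$, then $\tilde f\ge2^\ell$. Otherwise $\tilde f=f$. ∎

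### 4.2 Approximate Counts

The problem $\mathrm{App}_k$ takes a $k$-block QBF $\Phi$ and a string $1^r$. It asks whether $\#\Phi=0$ and, if not, for $\ln\#\Phi$ within additive error $2^{-r}$. This amounts to a floating-point value of $\#\Phi$ with relative error $O(2^{-r})$. We say that a function **has logarithms in** $\mathsf F_j$ if the same task for it is solvable in $\mathsf F_j$.

**Lemma 19.** *For $j\ge1$, the functions in $\mathsf S_{2j-1}$ and $\mathsf S_{2j}$ have logarithms in $\mathsf F_j$.*

*Proof.* Testing any of these functions for zero is in $\mathsf{PH}$, so we consider only nonzero values. Functions in $\mathsf S_0$ have logarithms in $\mathsf F_0$. Assume inductively that $g\in\mathsf S_{2j-2}$ has logarithms in $\mathsf F_{j-1}=\mathsf{FP}^A$, where $A=\mathsf C_{j-1}\mathsf P$. Let $f=\sum_{y<b}g_y>0$, and let $\rho$ be a unary precision parameter.

Maximising over $y$ with an $\mathsf{NP}^A$ oracle, find an integer $\mu$ with $2^{\mu-1}\le\max_yg_y\le2^{\mu+2}$. Put $\sigma=\rho+\lceil\log_2b\rceil+2$. From the logarithm of $g_y$, compute a nonnegative integer within $1$ of $2^{\sigma-\mu}g_y$. Let $n$ be the sum of these integers. Then $n\in\#\mathsf P^{\mathsf{PH}^A}$, and $n$ is within $b$ of $2^{\sigma-\mu}f\ge2^{\rho+1}b$. Therefore
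$$\ln f=(\mu-\sigma)\ln2+\ln n\pm2^{-\rho}.\tag{3}$$
By (F-3), this settles $\mathsf S_{2j-1}$.

For $\mathsf S_{2j}$ we must add exponentially many expressions (3) without using another level. By (F-4), there is $a\in\mathsf{FP}^{\mathsf{PH}^A}$ with $a/2\le n\le a$. The series for the logarithm gives
$$\ln n=\ln a-\sum_{i=1}^{\rho}\frac{(a-n)^i}{i\,a^i}\pm2^{-\rho}.$$
The powers $(a-n)^i$ are in $\mathsf{GapP}^{\mathsf{PH}^A}$. The other quantities can be computed to polynomially many binary places in $\mathsf{FP}^{\mathsf{PH}^A}$.

Thus, up to error $O(2^{-\rho})$, the value $\ln f$ is $2^{-\rho'}$ times a function in $\mathsf{GapP}^{\mathsf{PH}^A}$. One polynomially bounded $\rho'$ serves for all factors of the product. The long sum of these functions is in $\mathsf F_j$ by (F-3). Choose $\rho$ larger than $r$ plus the binary logarithm of the number of factors, by a suitable constant. ∎

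For hardness, we store a number in the order of magnitude of a count. A sum then acts as a maximum, and a product acts as a sum.

**Lemma 20.** *Let $j\ge1$ and $e\in\mathsf{Gap}_j$. There are $F\in\mathsf S_{2j}$ and a nonnegative $c\in\mathsf{FP}$, depending only on $|x|$, such that for all integers $M\ge1$,*
$$2^{M(e(x)+c)}\le F(x,M)\le2^{M(e(x)+c)}\exp(c\,2^{-M}).$$

*Proof.* By (F-2) we may assume $e\in\#_j$, since the offset can be absorbed in $c$. For $j=1$, take $c=0$ and $F=2^{Me}$. This is a long product with $M$ factors $2$ for each accepting path.

For $j\ge2$, write $e=\sum_{y<b}[h_y=0]$ with $h\in\mathsf{Gap}_{j-1}$. The function $1-2h_y^2$ equals $1$ if $h_y=0$, and is at most $-1$ otherwise. Let $F'_y\in\mathsf S_{2j-2}$ and $c'$ be obtained for it by induction. In both cases,
$$2^{Mc'}+F'_y=2^{M(c'+[h_y=0])}\,\theta_y,\qquad 1\le\theta_y\le\exp\bigl((c'+1)2^{-M}\bigr).$$
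The left-hand side is in $\mathsf S_{2j-1}$. Take $F=2^{Mb}\prod_{y<b}(2^{Mc'}+F'_y)$ and $c=b(c'+1)$. ∎

**Theorem 21.** *For every fixed $k\ge1$, the problem $\mathrm{App}_k$ is complete for $\mathsf{FP}^{\mathsf C_{\lceil k/2\rceil}\mathsf P}$ under polynomial-time Turing reductions. For even $k$, hardness holds already for approximation within a constant factor.*

*Proof.* Membership is Lemma 19.

For $k=2j$, apply Lemma 20 with a sufficiently large polynomial $M$. A constant-factor approximation of $F$ determines $e+c$ by rounding $(\log_2F)/M$.

For $k=1$, a sufficiently precise approximation gives the exact #SAT count. For $k=2j-1\ge3$, let $e\in\#_j$ and take $F'_y$ and $c'$ from the proof of Lemma 20. The function $\sum_{y<b}F'_y$ is in $\mathsf S_k$. For a sufficiently large polynomial $M$, its quotient by $2^{M(c'+1)}$ lies in $[e,e+\frac18]$. Since $e\le b$, polynomially many bits of precision determine $e$. ∎

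We can now see why Theorem 15 is stated only for odd $k$. For even $k$, its equality problem drops by a level.

**Proposition 22.** *For every fixed even $k\geq 2$, deciding whether a $k$-block QBF has exactly $2^N$ winning strategies is in $\mathsf{coRP}^{\mathsf C_{k-1}\mathsf P}$.*

*Proof.* Write $\#\Phi=\prod_uf_u$ with $f\in\mathsf S_{k-1}$. By Lemma 19, we can check that $\#\Phi>0$ and approximate its logarithm. It remains to test whether every $f_u$ is a power of two.

For $k=2$, let $n$ be the number of existential variables. We test whether the $\mathsf{GapP}$ function $\sum_u\prod_{i=0}^n(f_u-2^i)^2$ vanishes.

For $k\ge4$, approximate $\log_2f_u$ within $1/4$ and round it to an integer $e_u$. This is possible in $\mathsf F_{k/2}\subseteq\mathsf F_{k-2}$. After expanding the squares, $\sum_u(f_u-2^{e_u})^2$ is a long sum of terms with residues in $\mathsf F_{k-2}$. We test it for zero by Lemma 5 and (F-5). ∎

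## 5 Consequences for #QBF Proof Systems

### 5.1 Lower Bounds

We allow any notation for counts from which residues can be read efficiently.

**Definition 23.** A **number format** lets strings $w$ denote natural numbers with at most $2^{\mathrm{poly}(|w|)}$ bits, in such a way that the residue modulo $m$ is computable in polynomial time from $w$ and $m$.

A **level-$j$ proof system** is a polynomial-time verifier with a $\mathsf C_j\mathsf P$ oracle that accepts $(\Phi,w,\pi)$ only if $w$ denotes $\#\Phi$. It is **polynomially bounded** on a class of formulas if every $\Phi$ in the class has an accepted pair $(w,\pi)$ of size polynomial in $|\Phi|$.

Decimal notation and arithmetic circuits are number formats. Level $0$ is the usual setting without an oracle. By Theorem 9, level $j\ge1$ amounts to free modular counting for $j$-block formulas. Level $1$ already makes #SAT and the truth of bounded-alternation QBFs free. On $k$-block inputs, this covers the tautology and absence-of-models side conditions of Q-MICE.

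**Theorem 24.** *Assume that the counting hierarchy does not collapse. Fix $k\ge2$ and a number format.*

1. *No level-$(k-1)$ proof system is polynomially bounded on the true $k$-block QBFs.*
2. *If $k$ is odd, no level-$(k-1)$ proof system is polynomially bounded even on the $k$-block QBFs whose count is a power of two.*

*Proof.* Put $A=\mathsf C_{k-1}\mathsf P$. Since $k\ge2$, we have $\mathsf{PH}\subseteq\mathsf P^A$. We show that a polynomially bounded system gives $\mathsf C_k\mathsf P\subseteq\mathsf{NP}^A$.

For (1), simulate the reduction of Theorem 9. On a query $(\Phi,m)$, answer $0$ if the oracle shows that $\Phi$ is false. Otherwise guess and verify a pair $(w,\pi)$, and compute the residue from $w$.

For (2), let $e\in\mathsf{Gap}_k$. Guess a value $v$, and apply Theorem 15 to $e(x)-v$ to obtain $\Phi$ and $N$. Guess and verify a pair $(w,\pi)$ for $\Phi$. Then check that $w$ denotes $2^N$. By (F-5) this is a $\mathsf{coNP}$ question, since it suffices to compare residues for all moduli of a suitable polynomial length. Some choice of $(w,\pi)$ passes these checks exactly when $v=e(x)$. So an $\mathsf{NP}^A$ machine can determine $e(x)$.

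In both cases $\mathsf C_k\mathsf P\subseteq\mathsf{NP}^A$. By (F-3),
$$\mathsf{PP}^{\mathsf{PH}^A}\subseteq\mathsf P^{\mathsf C_k\mathsf P}\subseteq\mathsf{PH}^A.$$
Induction on the level gives $\mathsf{CH}=\mathsf{PH}^A=\mathsf P^{\mathsf C_k\mathsf P}$, which is a collapse. ∎

The theorem applies to Q-MICE with arithmetic circuits as counts, and to every extension of it by sound rules that can be checked in polynomial time. In part (2), each count has a circuit of polynomial size. The lower bound there is thus caused neither by the length of the answer nor by the hardness of #SAT or of deciding bounded-alternation QBFs.

Some complexity assumption is necessary. If $\mathsf P=\mathsf{PSPACE}$, then letting each formula denote its own count is a number format, and empty proofs suffice.

### 5.2 Upper Bounds

The expansion-based systems of [9] pass from #QBF to #SAT at a cost exponential in the number of universal variables. For decimal counts and fixed $k$, this cost can be avoided.

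**Corollary 25.** *Fix $k\ge1$. The true $k$-block QBFs have a level-$0$ proof system with decimal counts and proofs of size polynomial in $|\Phi|+\log\#\Phi$ if and only if #SAT has a polynomially bounded proof system.*

*Proof.* To prove a claimed count $c$, run the algorithm of Theorem 18 with the least $\ell\geq1$ such that $2^\ell>c$. List its #SAT queries with their answers and proofs. The verifier checks these proofs and repeats the computation.

Conversely, #SAT is the case of one block. Unsatisfiable inputs are handled by first passing to a formula with exactly one more model. ∎

For succinct counts, interaction avoids the lower bound of Theorem 24, and the prover needs no formulas with additional blocks. The protocol applies the sum-check method of [16] layer by layer, as in [12].

**Theorem 26.** *Fix $k\ge1$ and a number format. For $k$-block QBFs, the claims "$\#\Phi\equiv v\pmod m$" and "$w$ denotes $\#\Phi$" have interactive proofs with a probabilistic polynomial-time verifier. The honest prover runs in polynomial time with an oracle for $\mathrm{Res}_k$.*

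*Proof.* The second kind of claim reduces to the first by (F-5). For the first, the verifier runs the $\mathsf{FP}^{\#_k}$ algorithm for $\mathrm{Res}_k$ and has each oracle answer proved. By Theorem 9, it therefore suffices to give a protocol for the values of $f\in\#_k$, with exponentially small error and a prover in $\mathsf F_k$. For $k=1$, this is the result of [16].

For $k\ge2$, write $f=|\{y\in\{0,1\}^n:h(y)=0\}|$ with $h=g-t$ as in Lemma 2. The prover supplies a prime $p$ of a prescribed polynomial length, so that $p$ exceeds $2^n$ and all $|h(y)|$. The verifier checks this prime, and checks that the claimed value lies in $[0,2^n]$. Over $\mathbb F_p$, define
$$\mathrm{eq}(r,y)=\prod_{i=1}^n\bigl(r_iy_i+(1-r_i)(1-y_i)\bigr),\qquad H_d(r)=\sum_{y\in\{0,1\}^n}\mathrm{eq}(r,y)\,h(y)^d.$$
Thus $H_d$ is the multilinear extension of $h^d$. Fermat's little theorem gives
$$2^n-f\equiv2^nH_{p-1}\bigl(\tfrac12,\dots,\tfrac12\bigr),$$
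so the claim about $f$ is a claim about one value of $H_{p-1}$. For $d\ge2$,
$$H_d(r)=\sum_{y\in\{0,1\}^n}\mathrm{eq}(r,y)\,H_{\lfloor d/2\rfloor}(y)^2\,H_1(y)^{d\bmod2}.$$
The summand has degree at most $4$ in each variable. Sum-check reduces a claim about $H_d$ to one claim about $H_{\lfloor d/2\rfloor}$ and one about $H_1$, with error at most $4n/p$.

After at most $\log_2p$ such steps, only claims about $H_1$ remain. Each value $H_1(r)$ is the residue modulo $p$ of
$$\sum_y\bigl(\mathrm{eq}(r,y)\bmod p\bigr)\bigl(g(y)+(p-1)t(y)\bigr).$$
This is a $\#_{k-1}$ function of $(x,p,r)$, so these claims are proved by induction. The recursion has constant depth and polynomial branching. The total error is exponentially small when the primes are long enough.

Finally, each sum-check message is determined by five values of a partial sum. Expanding the definitions of $H_{\lfloor d/2\rfloor}$ and $H_1$ turns each value into one long sum of terms computable in $\mathsf F_{k-1}$. Hence the prover is in $\mathsf F_k$. ∎

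## 6 Discussion and Future Work

For a fixed number $k$ of blocks, modular counting is at level $k$ of the counting hierarchy, precise approximation is at level $\lceil k/2\rceil$, and decimal output needs only level $1$. Replacing decimal counts by arithmetic circuits therefore changes the certification problem. With decimal counts, #SAT proofs suffice for every fixed prefix. With circuits, each further block is a further obstacle to short proofs, unless the hierarchy collapses.

Our results on digits and comparison are tight, up to randomisation, only for odd $k$. We do not know the exact complexity of deciding which of two $\forall\exists$ formulas has more Skolem functions. Lemma 19 answers this with a #SAT oracle when the logarithms of the counts differ by at least $2^{-\mathrm{poly}}$, so the difficulty lies in extremely close counts. For even $k$, the exact level of verifying a count given by an arbitrary circuit also remains open. Finally, Theorem 26 uses the solver as a black box with polynomial overhead. It would be useful to know whether a top-down counter such as d4-QBF [8] can supply the prover's messages directly from its search trace.
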